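\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.3cm]{geometry}
\usepackage[title]{appendix}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\man}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{A parameter-free steerable graph Laplacian\\ with optimal convergence rates, from finite smoothness to analyticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many datasets lie on an unknown manifold that is closed under a known compact group, such as the planar rotations of images. The steerable graph Laplacian of Landa and Shkolnisky uses the orbits of $N$ random samples to approximate the Laplace--Beltrami operator pointwise, with error $O(N^{-2/(q+6)})$, where $q$ is the codimension of the orbits. We multiply its Gaussian affinities by signed factors computed from the data. The resulting operator is still steerable and has no tuning parameter. Under the original hypotheses its error decays faster than every power of $N$. The same operator has error $O(N^{-(k-2)/q})$ on $C^k$ functions, $\exp(-cN^{1/(\sigma q)})$ for Gevrey data of order $\sigma$, and $\exp(-cN^{1/q})$ for analytic data. We show that no estimator improves on these rates, apart from constants, even if it knows the manifold. The results cover arbitrary compact matrix groups, actions that are not free, and any sampling density bounded from below. For an analytic manifold of clean cryo-EM images, the rate $N^{-1/4}$ becomes $\exp(-c\sqrt N)$.
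\end{abstract}

\section{Introduction}
In cryo-electron microscopy (cryo-EM) and related imaging problems, each image is recorded with an arbitrary in-plane rotation. A common model is that the images lie on a manifold $\man$ of low dimension $d$ that is closed under rotations. The Laplace--Beltrami operator $\Delta_\man=-\operatorname{div}\nabla$ is a basic tool for processing such data, and since $\man$ is unknown it has to be estimated from the samples $x_1,\ldots,x_N$.

The usual estimate is the graph Laplacian with affinities $\exp\{-\|x_i-x_j\|^2/\eps\}$~\cite{BN,CL}. Singer~\cite{Singer} bounded its pointwise error under uniform sampling by $O(N^{-1/2}\eps^{-1/2-d/4})+O(\eps)$. Landa and Shkolnisky~\cite{LS} included all rotations $x_i^\vartheta$ of the samples in the graph. Their main result~\cite[Theorem~2]{LS} says that, for smooth $f$ and $g(i,\vartheta)=f(x_i^\vartheta)$, the normalized steerable graph Laplacian $\tilde L$ satisfies
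\begin{equation}\label{eq:old}
\frac4\eps\{\tilde Lg\}(i,\vartheta)=\Delta_\man f(x_i^\vartheta)+O\Big(\frac1{N^{1/2}\eps^{1/2+q/4}}\Big)+O(\eps),\qquad q=d-1,
\end{equation}
with high probability. The best choice of $\eps$ gives $N^{-2/(q+6)}$. Rosen et al.~\cite{RHCKS} and Hoyos and Kileel~\cite{HK} extended~\eqref{eq:old} to compact Lie groups $G$, with $q=d-\dim G$. Recently, Vigder et al.~\cite{V} obtained the same two error terms for invariant kernels and operators on $\man/G$. Here we determine how accurately $\Delta_\man f$ can be computed from the values of $f$ on the sampled orbits, and construct one operator that attains this accuracy whatever the smoothness of $f$.

Outside the group-invariant setting, the closest work concerns local polynomial methods. These give approximations of high order to $\Delta_\man$~\cite{LZ,GTKA,JLYH} and to the tangent spaces and curvature of $\man$~\cite{AL}. Differentiation formulas with minimal weighted $\ell^1$ norm, and their dual description, were studied by Davydov and Schaback~\cite{DS}. We borrow both devices. In those works the degree is fixed in advance, so the rates are algebraic, and for one fixed $k$ their application to the augmented data can be expected to give our $C^k$ rate up to a logarithm. Exponential bounds in terms of the largest gap in the sample are classical for kernel interpolation on a known Euclidean domain~\cite{MN}. That the largest gap need not govern the error of random sampling was shown for Sobolev approximation in~\cite{KS}.

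The main difficulty is to let the degree grow like $N^{1/q}$ while the weights remain as small as those of an ordinary finite difference. At this degree the largest gaps between the orbits contain many wavelengths, so a bound on the gaps is not enough. We prove a sampling inequality for Gaussian-weighted polynomials that tolerates large gaps, provided they are far from the point of evaluation. The plan of the proof goes back to Beurling's sampling theorem for bandlimited functions~\cite{Beu}. Its tools are the discrete Remez inequality of Yomdin~\cite{Yom} and the weighted polynomial inequalities of Freud~\cite{Freud} and of Mhaskar and Saff~\cite{MS}.

We make three contributions. First, we bound the error of the new operator for all orders of smoothness $k$ at once, with a constant that is only geometric in $k$ (Theorem~\ref{thm:main}). Choosing $k$ gives all the rates listed in the abstract. Second, we prove a matching lower bound for classes defined by an arbitrary sequence of derivative bounds (Theorem~\ref{thm:lower}). Third, for analytic data we show that a tuned version of the operator has error $\exp(-cN^{1/q})$ at all data points simultaneously, including those near singular orbits (Theorem~\ref{thm:unif}). These gains come from changing the weights, and we do not claim a better bound for $\tilde L$ itself.

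Section~\ref{sec:main} contains the setting, the construction and the theorems. Section~\ref{sec:alg} summarizes the algorithm, Section~\ref{sec:cryo} treats cryo-EM, and Section~\ref{sec:concl} discusses what remains open. The proofs are in the appendices.

\section{Setting and main results}\label{sec:main}
\subsection{The setting}
Let $\man\subset\R^{\mathcal D}$ be a smooth compact $d$-dimensional submanifold without boundary, and let $G$ be a compact group of orthogonal matrices that preserves $\man$. We regard $G$ and $d$ as known and $\man$ as unknown. The points $x_1,\ldots,x_N$ are i.i.d., with a measurable density $p\ge p_0>0$ with respect to the volume of $\man$. Write
\[
q(x)=d-\dim(Gx)
\]
for the codimension of the orbit of $x$. This function is upper semicontinuous. We assume $q(x)\ge1$ everywhere, which excludes only the case where one orbit fills a component of $\man$. In~\cite{LS}, $G=SO(2)$ acts on expansion coefficients of images by $x_{m,\ell}\mapsto e^{\imath m\varphi}x_{m,\ell}$, and the hypothesis of~\eqref{eq:old} is that $q(x)=d-1$ almost everywhere.

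We measure smoothness in graph charts. A $\mathcal D\times d$ matrix $U$ with orthonormal columns is a \emph{frame at} $x\in\man$ if $\|U^Tv\|\ge0.9\|v\|$ for all $v\in T_x\man$. By compactness and the inverse function theorem there is $r_0\in(0,1]$ such that every pair $(x,U)$ has a chart $\gamma=\gamma_{x,U}:\{t\in\R^d:|t|\le r_0\}\to\man$ with
\begin{equation}\label{eq:chart}
\gamma(0)=x,\qquad U^T(\gamma(t)-x)=t,\qquad\|\nabla\gamma\|\le\sqrt2,
\end{equation}
whose image contains all $y\in\man$ with $\|y-x\|\le r_0$. For $k\ge2$ and $f\in C^k(\man)$ put
\begin{equation}\label{eq:norm}
\|f\|_k=\sup_{x,U}\ \max_{0\le j\le k}\ k^{k-j}\,\|\nabla^j(f\circ\gamma_{x,U})\|_\infty ,
\end{equation}
where derivatives carry the norm of multilinear maps. For fixed $k$ this is a $G$-invariant norm equivalent to the $C^k$ norm. The smoothness of $\man$ is measured by $\|\iota\|_k$, where $\iota:\man\to\R^{\mathcal D}$ is the inclusion.

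If $\man$ and $f$ are of Gevrey class $\sigma\ge1$, then for some $B$
\begin{equation}\label{eq:gevrey}
\|f\|_k,\ \|\iota\|_k\le(Bk^\sigma)^k\qquad\text{for all }k\ge2,
\end{equation}
because these classes are closed under composition and inversion~\cite{Kom}. The case $\sigma=1$ is real analyticity.

\subsection{The corrected steerable graph Laplacian}\label{sec:op}
As in~\cite{LS,RHCKS}, the operator acts on functions on $\Gamma=\{1,\ldots,N\}\times G$. Fix finite sets $G_N\subset G$ that contain the identity and come within $O(1/N)$ of every element of $G$. For $SO(2)$, take $N$ equally spaced angles. The \emph{nodes} are the points $y=A'x_j$, indexed by $j\le N$ and $A'\in G_N$. We describe the weights attached to $x=x_i$.

We start from a rough tangent plane. Let $\rho=N^{-1/(2d)}$, and consider the vectors $x_j-x$ with $j\le N/2$ and $\|x_j-x\|\le\rho$. Pick $d$ of them in turn, each time the one farthest from the span of those already picked. Let the columns of $U$ be an orthonormal basis of their span, completed arbitrarily if the span has dimension less than $d$.

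Next, let $2\le n\le\Omega$ be integers, which play the roles of a degree and a frequency. For each node set
\[
t_y=U^T(y-x),\qquad W_y=\exp\{-\|y-x\|^2/\eps\},\qquad\eps=n/\Omega^2 .
\]
Thus $W_y$ is the steerable affinity of~\cite{LS}. Let $\cP_n$ denote the real polynomials on $\R^d$ of degree at most $n$. Throughout, $\alpha$ ranges over multi-indices with $1\le|\alpha|\le2$. Let $a^\alpha$ solve the linear program
\begin{equation}\label{eq:LP}
\min\sum_y|a_y|\quad\text{subject to}\quad\sum_ya_yW_yP(t_y)=\partial^\alpha P(0)\quad\text{for all }P\in\cP_n ,
\end{equation}
and put $S_\alpha f=\sum_ya^\alpha_yW_yf(y)$. Let $\Lambda(n,\Omega)$ be the largest of the optimal values over $\alpha$, with $\Lambda=\infty$ if a program is infeasible. We call $(n,\Omega)$ \emph{stable} if
\begin{equation}\label{eq:stable}
2\le n\le N,\qquad n\le\Omega\le n^2,\qquad\Lambda(n,\Omega)\le3000\,\Omega^2 .
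\end{equation}
We use the stable pair with the largest $n$, and for that $n$ the smallest $\Omega$. This choice also determines $\eps$.

It remains to combine the formulas $S_\alpha$. In a chart $\gamma$, with $F=f\circ\gamma$,
\begin{equation}\label{eq:LB}
\Delta_\man f(x)=-\sum_{a,b}H^{ab}\Big(\partial_{ab}F-\sum_{l,m}H^{lm}\langle\partial_{ab}\gamma,\partial_m\gamma\rangle\,\partial_lF\Big)\Big|_{t=0}=:\sum_\alpha b_\alpha(J)\,\partial^\alpha F(0).
\end{equation}
Here $(H^{ab})$ is the inverse of the Gram matrix $(\langle\partial_a\gamma,\partial_b\gamma\rangle)$, and the $b_\alpha$ are rational functions of $J=(\partial^\alpha\gamma(0))_\alpha$. We replace $J$ by $\hat J=(S_\alpha\iota)_\alpha$. The constraints in~\eqref{eq:LP} imply that $U^T$ maps the first-order entries of $\hat J$ to the standard basis of $\R^d$. Their Gram matrix is therefore at least the identity, and $b_\alpha(\hat J)$ is well defined.

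The \emph{corrected steerable graph Laplacian} is
\begin{equation}\label{eq:L}
\{\cL g\}(i,A)=\sum_{j=1}^N\sum_{A'\in G_N}w_{ij}(A')\,[g(i,A)-g(j,AA')],\qquad w_{ij}(A')=-W_y\sum_\alpha b_\alpha(\hat J)\,a_y^\alpha,
\end{equation}
where $y=A'x_j$. If there is no stable pair at $x_i$, its weights are set to zero.

The operator $\cL$ is linear and commutes with the left action of $G$ on $\Gamma$. For $SO(2)$ it maps $v\,e^{\imath m\vartheta}$, $v\in\mathbb C^N$, to $(\cL_mv)\,e^{\imath m\vartheta}$, where the $N\times N$ matrices $\cL_m$ are obtained from the weights by the FFT. It therefore has the same block structure as $\tilde L$.

\subsection{Convergence to the Laplace--Beltrami operator}
In all statements, $g(i,A)=f(Ax_i)$. Constants may depend on $\man$, $G$, $p$ and the constant in the definition of $G_N$. The following is our main result.

\begin{thm}\label{thm:main}
Let $\cK\subset\man$ be compact and let $q=\max_{x\in\cK}q(x)$. There are constants $C$ and $N_0$, depending also on $\cK$, with the following property. Let $N\ge N_0$, $1\le s\le N^{1/3}$ and $x\in\cK$. Conditionally on $x_i=x$, with probability at least $1-e^{-s}$,
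\begin{equation}\label{eq:main}
\big|\{\cL g\}(i,A)-\Delta_\man f(Ax_i)\big|\le C^k\Big(\frac sN\Big)^{(k-2)/q}\big(\|f\|_k+\|f\|_2\|\iota\|_k\big)
\end{equation}
holds simultaneously for all $k\ge2$, all $f\in C^k(\man)$ and all $A\in G$.
\end{thm}

Appendix~\ref{app:main} contains the proof. Neither the operator, the event nor $C$ depends on $k$, so $k$ can be chosen afterwards.

\begin{cor}\label{cor:rates}
Suppose that $q(x)=q$ almost everywhere, and let $\beta>0$. For each $i$ and all large $N$, with probability at least $1-\beta$, the error in~\eqref{eq:main} is
\[
\begin{cases}
O(N^{-(k-2)/q})&\text{if }f\in C^k,\\
O(N^{-a})\text{ for every }a>0&\text{if }f\in C^\infty,\\
O(\exp\{-cN^{1/(\sigma q)}\})&\text{if $\man$ and $f$ are of Gevrey class }\sigma\ge1,
\end{cases}
\]
with constants that depend on $f$ and $\beta$. In particular, for $d\ge2$ the second line holds under the hypotheses of~\cite[Theorem~2]{LS}.
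\end{cor}
\begin{proof}
Choose a compact $\cK\subset\{q(x)=q\}$ of probability at least $1-\beta/2$, and $s\ge1$ with $e^{-s}\le\beta/2$. The first two lines are then immediate. For the third, let $h=(s/N)^{1/q}$ and use~\eqref{eq:gevrey} with $k=\lfloor(eCBh)^{-1/\sigma}\rfloor$. The right side of~\eqref{eq:main} is $O(h^{-2}e^{-k})$.
\end{proof}

We turn to optimality. An \emph{estimator} is any measurable function of the sample and of the values of $f$ on the full orbits $Gx_1,\ldots,Gx_N$. It may be nonlinear, and it may use knowledge of $\man$, $p$ and the class containing $f$. When $\man$ is connected and analytic, $q(x)$ equals its minimum outside a closed null set, since this set is cut out by minors of the infinitesimal action.

\begin{thm}\label{thm:lower}
Let $\man$ be connected and analytic, and let $q=\min_xq(x)$. There is a constant $C$ with the following property. Let $B_k\in(0,\infty]$, $k\ge2$, be not all infinite. For every $N$ and every estimator $\hat\Delta$ there is a function $f$, with $\|f\|_k\le B_k$ for all $k$, such that with probability at least $1/4$
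\begin{equation}\label{eq:lower}
|\hat\Delta-\Delta_\man f(x_1)|\ge N^{2/q}\,\inf_{k\ge2}\ B_k\,\big(C\max\{N^{1/q},k\}\big)^{-k}.
\end{equation}
\end{thm}

This is proved in Appendix~\ref{app:lower}. For a ball in $C^k$, the bound is of order $N^{-(k-2)/q}$. For $B_k=(Bk^\sigma)^k$ with $B\ge C$, it is at least $\exp\{-\sigma N^{1/(\sigma q)}\}$.

More generally, suppose that $B_2<\infty$ and $B_k\ge(Ck)^k$. For large $N$ the terms with $k>N^{1/q}$ do not affect the infimum in~\eqref{eq:lower}. The upper and lower bounds then both have the form $N^{2/q}\inf_kB_k(\mathrm{const}\cdot N^{1/q})^{-k}$. In this sense $\cL$ is optimal for all such classes at once.

\begin{remark}
For fixed $k$ and bounded $p$, the dependence on $s$ and $q(x)$ in~\eqref{eq:main}, with $\cK=\{x\}$, is also sharp. Let $h=c(s/N)^{1/q(x)}$ with $c$ small. The $h$-neighbourhood of $Gx$ in $\man$ has volume $O(h^{q(x)})$, so with probability at least $e^{-s/4}>2e^{-s}$ it meets no other sampled orbit. Let $\chi$ be smooth, with $\chi(u)=u$ near $0$ and $\chi(u)=0$ for $u\ge1$. The functions $\pm h^k\chi(\dist_\man(\cdot,Gx)^2/h^2)$ are bounded in $C^k$ and, on this event, vanish on all sampled orbits. Their Laplacians at $x$ differ by $4q(x)h^{k-2}$.
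\end{remark}

Taking $s=2\log N$ in Theorem~\ref{thm:main} gives a bound for all $x_i\in\cK$ simultaneously, with $N/\log N$ in place of $N$. For analytic data, one can remove both this logarithm and the loss at singular orbits by prescribing $(n,\Omega)$.

\begin{thm}\label{thm:unif}
Let $\man$ be connected and analytic, let $q=\min_xq(x)$, and let $B\ge1$. There are an integer $\nu$ and constants $c,c',C>0$ with the following property. Define $\cL$ using $n=\lfloor cN^{1/q}\rfloor$ and $\Omega=\nu n$ at every point, without the test~\eqref{eq:stable}. For large $N$, with probability at least $1-\exp\{-c'N^{1/\max(q,2)}\}$, all the programs~\eqref{eq:LP} are feasible and
\[
\max_{i\le N}\ \max_{A\in G}\ \big|\{\cL g\}(i,A)-\Delta_\man f(Ax_i)\big|\le C\exp\{-cN^{1/q}\}
\]
for every $f$ such that $\|f\|_k\le(Bk)^k$ for all $k\ge2$.
\end{thm}
See Appendix~\ref{app:unif} for the proof.

\subsection{Toy example}
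Take the example of~\cite{LS}, the unit sphere in $\R^3$ with rotations about the vertical axis. Here $q(x)=1$ except at the poles, and~\eqref{eq:old} gives the rate $N^{-2/7}$. For analytic $f$, Corollary~\ref{cor:rates} gives $e^{-cN}$ at a typical point. Theorem~\ref{thm:unif} gives it at all points, although the sampled orbits typically miss polar caps of radius about $N^{-1/2}$. By Theorem~\ref{thm:lower} with the trivial group, a method that sees only $f(x_1),\ldots,f(x_N)$ has worst-case error at least $e^{-\sqrt N}$ on the class~\eqref{eq:gevrey} with $\sigma=1$ and $B$ large. For analytic data, the dimension saved by steering thus appears inside the exponential.

\section{Algorithm summary and computational cost}\label{sec:alg}
For each $i$, the weights are computed in four steps.
\begin{enumerate}
\item Compute $U$ by Gram--Schmidt orthogonalization with pivoting.
\item Solve the programs~\eqref{eq:LP}, and keep the stable pair of largest degree.
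\item Apply the formulas $S_\alpha$ to the coordinates of the nodes to obtain $\hat J$.
\item Form the weights~\eqref{eq:L}.
\end{enumerate}
There are at most $N^3$ candidate pairs. Each program has $N|G_N|$ unknowns and $\binom{n+d}{d}$ constraints, and one can take $|G_N|=O(N^{\dim G})$. For fixed $d$ and $G$, the number and the size of the programs are therefore polynomial in $N$. We have not tried to optimize the search or the constant in~\eqref{eq:stable}.

\section{Example: cryo-EM projection images}\label{sec:cryo}
Let a molecule have an integrable, compactly supported density $\phi$, so that its Fourier transform $\hat\phi$ is entire. By the Fourier slice theorem, the coefficients of its low-pass filtered projection at orientation $R\in SO(3)$, in a finite steerable basis $\{\psi_{m,\ell}\}$, are
\[
x_{m,\ell}(R)=\int_{|\xi|\le\xi_0}\hat\phi(R(\xi_1,\xi_2,0)^T)\,\overline{\hat\psi_{m,\ell}(\xi)}\,d\xi .
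\]
These are analytic functions of $R$. If $R\mapsto x(R)$ is an embedding, then $\man$ is analytic, $d=3$, and in-plane rotations act freely, so $q=2$. For analytic $f$, such as a coordinate function, the rate $N^{-1/4}$ of~\eqref{eq:old} is replaced by $\exp\{-c\sqrt N\}$. The orientations may follow any density bounded from below.

\section{Conclusions and discussion}\label{sec:concl}
We have determined the best pointwise rate at which $\Delta_\man$ can be recovered from $N$ random orbits, from finite smoothness up to analyticity. One reweighting of the steerable graph Laplacian attains it throughout this range.

The weights of $\cL$ have both signs and need not be symmetric, so $\cL$ does not define a random walk. Like~\eqref{eq:old}, our theorems concern noiseless points and do not by themselves imply convergence of eigenvalues. It would be interesting to find a positive semidefinite operator with the same adaptivity, and to analyze the construction under noise.

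\begin{appendices}
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We condition on $x_i=x$. The constants $C,c>0$ may change from line to line, but never depend on $k,N,s,f$ or $x\in\cK$. Since $S_\alpha1=0$, we have $\{\cL g\}(i,A)=\sum_\alpha b_\alpha(\hat J)S_\alpha(f\circ A)$. The norms~\eqref{eq:norm} and $\Delta_\man$ are $G$-invariant, so it suffices to treat $A=I$. The four lemmas used along the way are proved in Sections~\ref{sec:frame}--\ref{sec:occ}.

\begin{lem}\label{lem:frame}
For large $N$, uniformly in $x\in\man$, the matrix $U$ of Section~\ref{sec:op} is a frame at $x$ with probability at least $1-de^{-c\sqrt N}$.
\end{lem}

From now on we also condition on the points $x_j$ with $j\le N/2$, and assume that $U$ is a frame. At least $N/3$ points remain i.i.d., and we call them \emph{fresh}. Let $\gamma=\gamma_{x,U}$, $F=f\circ\gamma$, and
\[
\eta(f)=\max_\alpha|S_\alpha f-\partial^\alpha F(0)| .
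\]

\subsection{The bias term}
We first show that every stable pair $(n,\Omega)$ satisfies
\begin{equation}\label{eq:bias}
\eta(f)\le C^kn^{2-k}\|f\|_k\qquad\text{for all }k\ge2 .
\end{equation}
This part is deterministic. By~\eqref{eq:LP}, for any $P\in\cP_n$,
\begin{equation}\label{eq:basic}
|S_\alpha f-\partial^\alpha P(0)|\le\Lambda(n,\Omega)\max_yW_y|f(y)-P(t_y)| .
\end{equation}
We obtain $P$ by cutting $F$ off, making it bandlimited, and taking a Taylor polynomial.

Let $\chi$ be the indicator of $\{|t|\le2r_0/3\}$ convolved $k$ times with a standard mollifier of radius $r_0/(6k)$, as in~\cite[Section~1.4]{Hor}. Then $0\le\chi\le1$, $\chi=1$ for $|t|\le r_0/2$, $\chi$ is supported in $\{|t|<r_0\}$, and $\|\nabla^j\chi\|_\infty\le(Ck)^j$ for $j\le k$. Put $\tilde F=\chi F$, extended by zero. Leibniz's rule and~\eqref{eq:norm} give $\|\nabla^k\tilde F\|_\infty\le C^k\|f\|_k$. If $\|y-x\|\le r_0/2$, then $f(y)=\tilde F(t_y)$. Since $1/\eps\ge n$, every node satisfies
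\begin{equation}\label{eq:far}
W_y|f(y)-\tilde F(t_y)|\le2e^{-r_0^2n/4}\|f\|_\infty .
\end{equation}

Fix a real Schwartz function of integral one whose Fourier transform is supported in the unit ball. Let $\Pi$ be convolution with its dilation to bandlimit $\Omega/4$, again of integral one. For scalar or tensor-valued $u$,
\[
\|(I-\Pi)u\|_\infty\le C\min\{\|u\|_\infty,\Omega^{-1}\|\nabla u\|_\infty\}.
\]
The function $E=\tilde F-(I-\Pi)^k\tilde F$ has bandlimit $\Omega/4$. As $\Pi$ commutes with derivatives,
\begin{equation}\label{eq:jackson}
\|\nabla^j(\tilde F-E)\|_\infty\le C^k\Omega^{j-k}\|f\|_k,\qquad j=0,1,2 .
\end{equation}
In particular, $\|E\|_\infty\le\|f\|_\infty+C^k\Omega^{-k}\|f\|_k$.

Let $P$ be the Taylor polynomial of degree $n$ of $E$ at $0$. Bernstein's inequality for bandlimited functions gives $\|\nabla^{n+1}E\|_\infty\le(\Omega/4)^{n+1}\|E\|_\infty$. Using $|t_y|\le\|y-x\|$ and $\eps\le(n+1)/\Omega^2$, we get
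\begin{equation}\label{eq:taylor}
W_y|E(t_y)-P(t_y)|\le\|E\|_\infty\max_{\tau\ge0}\frac{(\Omega\tau/4)^{n+1}e^{-\tau^2/\eps}}{(n+1)!}\le\Big(\frac{\sqrt{e/2}}4\Big)^{n+1}\|E\|_\infty\le e^{-n}\|E\|_\infty .
\end{equation}
Since $\partial^\alpha P(0)=\partial^\alpha E(0)$, the bounds~\eqref{eq:basic}--\eqref{eq:taylor} and stability give
\[
\eta(f)\le C^k\Omega^{2-k}\|f\|_k+C\Omega^2e^{-cn}\|f\|_\infty .
\]
Now $\Omega^{2-k}\le n^{2-k}$, $\Omega^2e^{-cn}\le n^4e^{-cn}\le C^kk^kn^{2-k}$, and $k^k\|f\|_\infty\le\|f\|_k$. This proves~\eqref{eq:bias}.

The same bound holds for $\iota$, coordinate by coordinate, and with $k=2$ it gives $\eta(\iota)\le C$. So $J$ and $\hat J$ lie in a fixed bounded set. On the segment joining them, $U^T$ maps the first-order entries to the standard basis, and the Gram matrix is at least the identity. The $b_\alpha$ are thus uniformly bounded and Lipschitz on this segment, and~\eqref{eq:LB} yields
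\begin{equation}\label{eq:assembly}
|\{\cL g\}(i,I)-\Delta_\man f(x)|\le C\big(\eta(f)+\|f\|_2\,\eta(\iota)\big).
\end{equation}
For large $N$ we have $de^{-c\sqrt N}\le\frac12e^{-s}$. Since the operator uses the largest stable degree, it remains to show that with probability at least $1-\frac12e^{-s}$ there is a stable pair with $n\ge c(N/s)^{1/q}$.

\subsection{The sampling term}
By linear programming duality, $\Lambda(n,\Omega)$ is the smallest constant $\Lambda$ such that
\begin{equation}\label{eq:dual}
|\partial^\alpha P(0)|\le\Lambda\max_yW_y|P(t_y)|\qquad\text{for all }P\in\cP_n\text{ and all }\alpha .
\end{equation}
Let $Z=\{t_y:\|y-x\|\le r_0\}$. For these nodes $y=\gamma(t_y)$, so~\eqref{eq:chart} gives
\begin{equation}\label{eq:Wlower}
W_y\ge e^{-2|t_y|^2/\eps}.
\end{equation}
We establish~\eqref{eq:dual} with the help of three lemmas. The first two are versions of known results~\cite{Freud,MS,Yom}, and the third is where the group enters. Cubes have sides parallel to the axes and are divided into congruent closed cubes, called \emph{cells}.

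\begin{lem}\label{lem:weighted}
Let $u(t)=P(t)e^{-\kappa|t|^2}$, where $\kappa>0$ and $P$ has degree less than an integer $l\ge1$. Then $|u|$ attains its maximum in $\{|t|\le\sqrt{l/\kappa}\}$, and $\|\nabla u\|_\infty\le9\sqrt{\kappa l}\,\|u\|_\infty$.
\end{lem}

\begin{lem}\label{lem:remez}
Let $C_0=16d$. There is an integer $L_0=L_0(d)$ with the following property. If $\ell\ge0$, a cube $\cC$ is divided into $(L_0(\ell+1))^d$ cells, and $Z$ meets at least half of them, then $\max_{\cC}|P|\le C_0^\ell\max_{Z\cap\cC}|P|$ for all $P\in\cP_\ell$.
\end{lem}

\begin{lem}\label{lem:occ}
Let $\cK'\subset\man$ be compact, with $q(\cdot)\le q$ on $\cK'$. Let a cube in $\{|t|\le r_0/2\}$ be divided into $L^d$ cells of side $\delta$, and suppose that $\gamma$ maps at least three quarters of their centres into $\cK'$. If $N\delta^q\ge C$, then $Z$ meets at least half of the cells with probability at least $1-\exp\{-cLN\delta^q\}$. The constants depend on $\cK'$, but not on $x$, $U$, $L$ or the cube.
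\end{lem}

Choose $r\le r_0/2$ so small that $q(\cdot)\le q$ on $\cK'=\{y\in\man:\dist(y,\cK)\le2r\}$. For a small constant $c_1>0$, set
\[
n=\lfloor c_1(N/s)^{1/q}\rfloor,\qquad\Omega=\lceil2/r\rceil\,n,\qquad\theta=\frac1{104\,e\,C_0},\qquad\delta=\frac{\theta}{\sqrt d\,L_0\,\Omega}.
\]
Since $s\le N^{1/3}$, the first two conditions in~\eqref{eq:stable} hold for large $N$.

We use cubes that grow logarithmically with their distance from the origin. For $z\in\delta\mathbb Z^d$ with $|z|\le\frac32n/\Omega$, let the \emph{level} $\ell=\ell(z)$ be the largest integer with $C_0^\ell\le\max\{1,\Omega|z|/2\}$, and put
\[
\cC_z=z+[0,L_0(\ell+1)\delta]^d .
\]
This cube has diameter $\theta(\ell+1)/\Omega$, and $\ell+1\le C_0^\ell\le n$. It follows that
\begin{equation}\label{eq:cubes}
\cC_z\subset\{|t|\le2n/\Omega\}\subset\{|t|\le r\},\qquad\text{and}\qquad\Omega|t|\ge C_0^\ell\ \text{ on }\cC_z\text{ if }\ell\ge1 .
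\end{equation}
In particular $\gamma(\cC_z)\subset\cK'$. Divide each $\cC_z$ into cells of side $\delta$, and let $\mathcal E$ be the event that $Z$ meets at least half of the cells of every $\cC_z$. As $\Omega\delta$ depends only on $d$, there are at most $CC_0^{d\ell}$ points $z$ of level $\ell$. Moreover $N\delta^q\ge c\,c_1^{-q}s$. If $c_1$ is small enough, Lemma~\ref{lem:occ} gives
\[
\Pr(\mathcal E^c)\le\sum_{\ell\ge0}CC_0^{d\ell}\exp\{-c(\ell+1)c_1^{-q}s\}\le\tfrac12e^{-s}.
\]

We claim that $(n,\Omega)$ is stable on $\mathcal E$. To offset the factor $C_0^\ell$ in Lemma~\ref{lem:remez}, we use the Chebyshev polynomial $T_{2n+1}$ to define
\[
Q(t)=\frac{(-1)^n}{\Omega|t|}\,T_{2n+1}\Big(\frac{\Omega|t|}{2n+1}\Big).
\]
This is an even polynomial in $t$ of degree $2n$. From $(-1)^nT_{2n+1}(\sin\varphi)=\sin((2n+1)\varphi)$ we get $Q(0)=1$ and $|Q(t)|\le\min\{1,(\Omega|t|)^{-1}\}$ for $|t|\le2n/\Omega$. By~\eqref{eq:cubes},
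\begin{equation}\label{eq:Q}
|Q|\le C_0^{-\ell(z)}\quad\text{on }\cC_z .
\end{equation}

Let $P\in\cP_n$, and put $\kappa=2/\eps=2\Omega^2/n$, $v=Qe^{-\kappa|t|^2}$ and $u=Pv$. The polynomial factor of $u$ has degree at most $3n$, and a directional derivative raises it by at most one. Apply Lemma~\ref{lem:weighted} repeatedly with $l=4n$. Since $9\sqrt8<26$,
\begin{equation}\label{eq:bern}
\|\nabla^ju\|_\infty\le(26\Omega)^j\|u\|_\infty,\qquad j\le n,
\end{equation}
and $|u|$ is maximal at some $t_*$ with $|t_*|\le\sqrt2\,n/\Omega$. Take $z\in\delta\mathbb Z^d$ with $t_*\in z+[0,\delta]^d$. Then $|z|\le\frac32n/\Omega$ and $t_*\in\cC_z$. Let $\ell=\ell(z)$, and let $R$ be the Taylor polynomial of degree $\ell$ of $u$ at $z$. By~\eqref{eq:bern}, on $\cC_z$,
\[
|u-R|\le\frac{(26\theta(\ell+1))^{\ell+1}}{(\ell+1)!}\|u\|_\infty\le(26e\theta)^{\ell+1}\|u\|_\infty\le\tfrac14C_0^{-\ell}\|u\|_\infty .
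\]
Lemma~\ref{lem:remez}, applied to $R$, now gives
\[
\|u\|_\infty\le|R(t_*)|+\tfrac14\|u\|_\infty\le C_0^\ell\max_{Z\cap\cC_z}|u|+\tfrac12\|u\|_\infty .
\]
Together with~\eqref{eq:Q} and~\eqref{eq:Wlower}, this proves the sampling inequality
\begin{equation}\label{eq:sampling}
\|u\|_\infty\le2\max_yW_y|P(t_y)| .
\end{equation}

Finally, we pass from $u$ to the derivatives of $P$. The function $v$ is the case $P=1$ of the above. Its maximum is attained where $|Q|\le1$, so $\|v\|_\infty=1$ and $\|\nabla^2v\|_\infty\le(26\Omega)^2$. Since $v(0)=1$ and $\nabla v(0)=0$, we have $\partial^\alpha P(0)=\partial^\alpha u(0)-u(0)\partial^\alpha v(0)$. Hence
\[
|\partial^\alpha P(0)|\le2(26\Omega)^2\|u\|_\infty\le2704\,\Omega^2\max_yW_y|P(t_y)| .
\]
By~\eqref{eq:dual} the pair is stable, and Theorem~\ref{thm:main} follows.\qed

\subsection{Proof of Lemma~\ref{lem:frame}}\label{sec:frame}
Let $e_1,\ldots,e_d$ be an orthonormal basis of $T_x\man$, and choose $z_a\in\man$ with $z_a=x+\rho e_a/2+O(\rho^2)$. The ball of radius $\rho/(8\sqrt d)$ around $z_a$ has probability at least $c\rho^d=cN^{-1/2}$. With probability at least $1-de^{-c\sqrt N}$, each of these balls contains some $x_j$ with $j\le N/2$. For large $N$ these points are within $\rho$ of $x$.

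If $V$ is a subspace of dimension less than $d$, then $\sum_a\dist(e_a,V)^2\ge1$, so some $e_a$ is at distance at least $1/\sqrt d$ from $V$. Consequently each selected vector is at distance at least $\rho/(4\sqrt d)$ from the span of its predecessors. The singular values of the matrix of selected vectors thus have product at least $(\rho/(4\sqrt d))^d$. Each is at most $\sqrt d\rho$, so the smallest is at least $c\rho$.

The selected vectors have normal components $O(\rho^2)$. Every unit vector in their span therefore has normal component $O(\rho)$. The largest principal angle between this span and $T_x\man$ is $O(\rho)$, so $U$ is a frame for large $N$.\qed

\subsection{Proof of Lemma~\ref{lem:weighted}}
By restricting to lines and rescaling, we may assume $d=1$ and $\kappa=l$. For the moment allow $\deg P\le l$. Put
\[
\psi(z)=\log\big(z+\sqrt{z^2-1}\big)-z\sqrt{z^2-1},\qquad\psi'(z)=-2\sqrt{z^2-1},
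\]
with $\sqrt{z^2-1}\sim z$ at infinity. The function $\operatorname{Re}\psi$ extends continuously to $\mathbb C$ and vanishes on $[-1,1]$. The function $ue^{-l\psi}$ is single-valued, holomorphic and bounded off $[-1,1]$. By the maximum principle,
\[
|u(z)|\le e^{l\operatorname{Re}\psi(z)}\max_{[-1,1]}|u| .
\]
The formula for $\psi'$ shows that $\operatorname{Re}\psi\le0$ on $\R$, which gives the first claim.

Within distance $1/(2l)$ of $[-1,1]$ we have $|\psi'|\le|z-1|+|z+1|\le3$, and hence $l\operatorname{Re}\psi\le3/2$. Cauchy's estimate gives $|u'|\le2e^{3/2}l\|u\|_\infty\le9l\|u\|_\infty$ on $[-1,1]$. When $\deg P<l$, the polynomial factor of $u'$ has degree at most $l$, so $|u'|$ also attains its maximum over $\R$ on $[-1,1]$.\qed

\subsection{Proof of Lemma~\ref{lem:remez}}
We follow the argument of~\cite{Yom}, using two known facts.
\begin{enumerate}
\item[(a)] If a cube is divided into $L^d$ cells, the zero set of a nonzero polynomial of degree at most $m$ meets at most $C_dmL^{d-1}$ of them. This is trivial for $m>L$. For $m\le L$ it follows from Wongkew's theorem~\cite{Won}, which bounds the volume of the $\delta$-neighbourhood of the zero set in a unit ball by a constant, depending on $d$, times $\sum_{j=1}^d(m\delta)^j$.
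\item[(b)] If $E$ is a subset of positive measure of a convex body $\cC\subset\R^d$, then $\max_{\cC}|P|\le(4d|\cC|/|E|)^\ell\sup_E|P|$ for $P\in\cP_\ell$ (Brudnyi and Ganzburg~\cite{BG}).
\end{enumerate}
Take $L_0=\lceil8C_d\rceil$ and $\tau>\max_{Z\cap\cC}|P|$. By~(a), the zero set of $P^2-\tau^2$ meets at most a quarter of the cells. A cell that meets $Z$ but not this zero set lies in $\{|P|<\tau\}$. Such cells fill at least a quarter of $\cC$, so~(b) gives $\max_{\cC}|P|\le(16d)^\ell\tau$.\qed

\subsection{Proof of Lemma~\ref{lem:occ}}\label{sec:occ}
Say that an orbit \emph{hits} a cell if one of its nodes $y$ satisfies $\|y-x\|\le r_0$ and $t_y$ lies in the cell.

We first bound from below the probability of hitting a given cell. At any point of $\cK'$ there are $d-q$ elements $\xi_a$ of the Lie algebra of $G$ whose vector fields are linearly independent. The map $\tau\mapsto\exp(\sum_a\tau_a\xi_a)z$ is then bi-Lipschitz on a small ball, uniformly for $z$ near that point. By compactness, the orbit of every $z\in\cK'$ contains at least $c\delta^{q-d}$ points at mutual distance at least $\delta$. The balls of radius $\delta/4$ around them are disjoint, and each has volume at least $c\delta^d$ in $\man$. Hence a fresh point satisfies
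\[
\Pr\{\dist(z,Gx_j)\le\delta/4\}=\Pr\{\dist(x_j,Gz)\le\delta/4\}\ge c\delta^q .
\]
Let $z$ be the image of the centre of a cell. On the above event some node $y$ of the orbit is within $\delta/2$ of $z$, because $N\delta\ge N\delta^q\ge C$. By~\eqref{eq:chart}, $\|y-x\|\le r_0$ and $t_y$ is in the cell. So each cell whose centre is mapped into $\cK'$ is hit with probability at least $c\delta^q$.

Next we show that one orbit hits at most $m_*=CL^{d-1}$ cells. A compact matrix group is a real algebraic set~\cite[Chapter~3, \S4]{OV}. By the Tarski--Seidenberg theorem, the condition $t\in U^T(Gy-x)$ is determined by the signs of a fixed finite list of polynomials in $(U,x,y,t)$. Fix $U$, $x$ and $y\in\man$, and multiply those polynomials in the list that do not vanish identically in $t$. Where this product is nonzero, all the signs are locally constant. The set $U^T(Gy-x)$ has empty interior, because $\dim Gy<d$, so it lies in the zero set of the product. The degree of the product is bounded in terms of $G$ and $d$, and fact~(a) gives the claim.

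Now reveal the fresh points one at a time. Let $X_j$ be the number of cells hit by the first $j$ fresh orbits, and let $I_j$ be the indicator of $\{X_j<L^d/2\}$. Then $I_j\le I_{j-1}$ and $0\le X_j-X_{j-1}\le m_*$. If $I_{j-1}=1$, at least $L^d/4$ cells are not yet hit and have their centre mapped into $\cK'$. The conditional mean of $X_j-X_{j-1}$ is then at least $c\delta^qL^d$. Since $e^{-a}\le1-a/2$ on $[0,1]$,
\[
\mathbb E\big[I_je^{-X_j/m_*}\big]\le e^{-cL\delta^q}\,\mathbb E\big[I_{j-1}e^{-X_{j-1}/m_*}\big].
\]
After at least $N/3$ steps, the probability that fewer than half of the cells are hit is at most $\exp\{L^d/(2m_*)-cLN\delta^q/3\}$. The first term in the exponent is $O(L)$, and it is absorbed when $N\delta^q\ge C$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We construct an invariant function that vanishes on all sampled orbits and has a large Laplacian at $x_1$. This function depends on the sample, and we remove the dependence by averaging over a prior.

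\subsection{Invariant coordinates}
By the principal orbit theorem~\cite[Chapter~IV]{Bre}, there is a dense open invariant subset of $\man$ on which the quotient map is a submersion onto a manifold of dimension $q$. Hence there are $q$ smooth invariant functions on $\man$ whose differentials are independent at some point. Approximate them in $C^1(\man)$ by polynomials, and average these over $G$. This gives an invariant polynomial map $\Psi=(\Psi^1,\ldots,\Psi^q)$ whose restriction to $\man$ has rank $q$ at that point, and by analyticity almost everywhere.

Regard $\Psi$ as a map to the torus $(\R/2\pi\mathbb Z)^q$, equipped with normalized Lebesgue measure. The law of $\zeta=\Psi(x_1)$ is absolutely continuous. So there are $\beta\in(0,1)$ and $c>0$ such that $\zeta$ falls in any given set of measure at most $\beta$ with probability at most $1/8$, and $\|\nabla_\man\Psi^1(x_1)\|^2\ge c$ with probability at least $7/8$.

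\subsection{A function that vanishes on the sampled orbits}
Let $\mathcal T_n$ be the real trigonometric polynomials of degree at most $n$ in each variable, where $n=\lceil(2N/\beta)^{1/q}\rceil$. Its dimension is $m=(2n+1)^q$, and its reproducing kernel in $L^2$ equals $m$ on the diagonal. Let $K$ be the reproducing kernel of the subspace of functions that vanish at $\Psi(x_2),\ldots,\Psi(x_N)$. Then $K(z,z)\le m$ and $\int(m-K(z,z))\,dz\le N$. The set $\{z:K(z,z)<m/2\}$ therefore has measure at most $2N/m\le\beta$.

This set is independent of $x_1$. So with probability at least $3/4$, both $K(\zeta,\zeta)\ge m/2$ and $\|\nabla_\man\Psi^1(x_1)\|^2\ge c$. Call such a sample \emph{good}, and for a good sample define
\[
\phi(z)=\frac{K(z,\zeta)}{K(\zeta,\zeta)}\big(1-\cos(n(z^1-\zeta^1))\big)\in\mathcal T_{2n}.
\]
The function $\phi\circ\Psi$ vanishes on all $N$ orbits, and
\begin{equation}\label{eq:phi}
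\|\phi\|_{L^2}^2\le\frac4{K(\zeta,\zeta)}\le\frac8m,\qquad|\Delta_\man(\phi\circ\Psi)(x_1)|=n^2\|\nabla_\man\Psi^1(x_1)\|^2\ge cn^2 .
\end{equation}

\subsection{The prior}
Let $F_l(z)=\sum_{|j|<l}(1-|j|/l)e^{\imath jz}\ge0$ be the Fej\'er kernel. Let $V$ be the $q$-fold tensor product of the de la Vall\'ee Poussin kernel $(2F_{4n}-F_{2n})/(8n)$, and let $\{z_\mu\}$ be the uniform grid with $8n$ points per axis. The grid integrates $\mathcal T_{8n-1}$ exactly. Therefore
\begin{equation}\label{eq:VP}
\sum_\mu|V(z-z_\mu)|\le3^q,\qquad\phi=\sum_\mu\phi(z_\mu)V(\cdot-z_\mu),\qquad\sum_\mu\phi(z_\mu)^2=(8n)^q\|\phi\|^2_{L^2}\le8\cdot4^q .
\end{equation}

For $\xi=(\xi_\mu)$ with entries in $[-1,1]$, put $\Phi_\xi=\sum_\mu\xi_\mu V(\cdot-z_\mu)\in\mathcal T_{4n}$. It is bounded by $3^q$ on real arguments, so $|\Phi_\xi(z)|\le3^qe^{4n\|\operatorname{Im}z\|_1}$ on complex ones. The maps $\Psi\circ\gamma_{x,U}$ extend holomorphically, with uniformly bounded derivatives, to a complex neighbourhood of fixed width $c_0$. Cauchy's estimate at radius $c_0j/\max\{n,j\}$ bounds the derivatives of order $j\ge1$ of $\Phi_\xi\circ\Psi\circ\gamma_{x,U}$ by $(C\max\{n,j\})^j$. Thus $\|\Phi_\xi\circ\Psi\|_k\le(C_1\max\{n,k\})^k$ for a constant $C_1$. With
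\[
\lambda=\inf_{k\ge2}B_k(C_1\max\{n,k\})^{-k},\qquad f_\xi=\lambda\,\Phi_\xi\circ\Psi,
\]
we have $\|f_\xi\|_k\le B_k$ for all $k$. We may assume $\lambda>0$.

Let the $\xi_\mu$ be independent, with density $\cos^2(\pi\xi_\mu/2)$ on $[-1,1]$, and denote the joint density by $\varpi$. For any vector $a$, the total variation distance between $\varpi$ and its translate by $a$ is at most
\[
\|\sqrt{\varpi}(\cdot-a)-\sqrt\varpi\|_{L^2}\le\|a\cdot\nabla\sqrt\varpi\|_{L^2}=\tfrac\pi2\|a\| .
\]
Fix a good sample, and take $a_\mu=\phi(z_\mu)/(5\sqrt{8\cdot4^q})$. By~\eqref{eq:VP}, this distance is less than $1/3$. By~\eqref{eq:phi} and~\eqref{eq:VP}, the functions $f_\xi$ and $f_{\xi+a}$ agree on the sampled orbits, while their Laplacians at $x_1$ differ by at least $2c_2\lambda n^2$ for a constant $c_2>0$.

Let $\mathcal S$ be the set of $\xi$ for which the error of the estimator is less than $c_2\lambda n^2$. It is disjoint from $\mathcal S+a$, so $2\varpi(\mathcal S)-\frac13\le1$, that is, $\varpi(\mathcal S)\le\frac23$. Averaged over $\xi$ and the sample, the error is at least $c_2\lambda n^2$ with probability at least $\frac34\cdot\frac13=\frac14$. The same then holds for some fixed $\xi$. Since $n$ is comparable to $N^{1/q}$ and $k\ge2$, the constants can be absorbed into $C$ in~\eqref{eq:lower}.\qed

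\section{Proof of Theorem~\ref{thm:unif}}\label{app:unif}
We keep the notation of Appendix~\ref{app:main}, now with an arbitrary $x=x_i\in\man$, and assume that $U$ is a frame. Enlarge $B$ so that $\|\iota\|_k\le(Bk)^k$. Write $r=1/\nu\le r_0/2$, so that $\eps=r^2/n$. Divide $\cC=[-r/\sqrt d,r/\sqrt d]^d$ into $(L_0(n+1))^d$ cells, and suppose that $Z$ meets at least half of them.

Markov's inequality for polynomials gives $|\partial^\alpha P(0)|\le dn^4r^{-2}\max_{\cC}|P|$ for $P\in\cP_n$. By Lemma~\ref{lem:remez},~\eqref{eq:Wlower} and~\eqref{eq:dual},
\[
\Lambda(n,\Omega)\le dn^4r^{-2}C_0^ne^{2n}\le r^{-2}C_2^n ,
\]
where $C_2$ depends only on $d$.

Let $P$ be the Taylor polynomial of degree $n$ of $F$ at $0$. For a node with $\|y-x\|\le r_0$,
\[
W_y|f(y)-P(t_y)|\le\max_{\tau\ge0}\,(eB\tau)^{n+1}e^{-n\tau^2/r^2}\le(eBr)^{n+1}.
\]
For the other nodes, $W_y\le e^{-nr_0^2/r^2}$ and $|f(y)|+|P(t_y)|\le C_3^n$, where $C_3$ depends only on $B$ and the diameter of $\man$. Fix $r$ so small that $eBr$ and $C_3e^{-r_0^2/r^2}$ are both at most $1/(eC_2)$. Then~\eqref{eq:basic} gives $\eta(f)\le r^{-2}e^{-n}$, and likewise for each coordinate of $\iota$. The inequality~\eqref{eq:assembly} required only that $\eta(\iota)$ be bounded, so the error is at most $Ce^{-n}$.

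It remains to bound the probability that $Z$ meets fewer than half of the cells. The set $\Sigma=\{y\in\man:q(y)>q\}$ is compact and null. Choose $\tau>0$ such that its $2\tau$-neighbourhood in $\man$ has volume at most $|\cC|/4$. Let $\cK'=\{y\in\man:\dist(y,\Sigma)\ge\tau\}$, which is all of $\man$ if $\Sigma$ is empty.

For large $n$, a cell whose centre is mapped outside $\cK'$ is mapped entirely into that neighbourhood. The map $\gamma$ is injective and does not decrease volume, so at most a quarter of the cells are of this kind. The cells have side $\delta$ comparable to $1/n$. Hence $N\delta^q$ is large enough for Lemma~\ref{lem:occ} if the constant $c$ in the definition of $n$ is small. The failure probability is then at most $e^{-c''n}$ for some $c''>0$, uniformly in $x$. Adding the probability in Lemma~\ref{lem:frame} and summing over $i\le N$ completes the proof.\qed
\end{appendices}

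\end{document}
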